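# A Faster Deterministic Algorithm for the Minimum Enclosing Ball Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $\mathcal A:=\{a^1,\dots,a^m\}\subset\mathbb R^n$ and $\epsilon\in(0,1)$, we study deterministic algorithms that approximate the minimum enclosing ball of $\mathcal A$ within a factor $1+\epsilon$. Yıldırım's algorithms take $O(mn/\epsilon)$ arithmetic operations, and Saha, Vishwanathan, and Zhang lowered this to $\tilde O(mn/\sqrt\epsilon)$. We show that in high dimensions the exponent of $1/\epsilon$ in the leading term can be made arbitrarily small. For every $\delta>0$ there is a constant $C$ such that $\tilde O\big(\epsilon^{-\delta}(mn+m\sqrt{n/\epsilon})+\epsilon^{-C}\big)$ operations suffice. For $n\ge1/\epsilon$ this is $\tilde O(mn/\epsilon^\delta+\epsilon^{-C})$. Comparable bounds were previously known only with randomization. A second choice of parameters has no additive term and saves a fixed power of $\min\{m,n,1/\epsilon\}$ over $\tilde O(mn/\sqrt\epsilon)$ on every instance. Both versions also return a core set of at most $\lceil1/\epsilon\rceil+1$ points.

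**Keywords:** Minimum enclosing balls, core sets, derandomization, coordinate descent.

**AMS Subject Classification:** 90C25, 68W25, 65K05.

## 1 Introduction

Let $\mathcal A:=\{a^1,\dots,a^m\}\subset\mathbb R^n$. We write $\mathrm{MEB}(\mathcal A)$ for the smallest Euclidean ball containing $\mathcal A$ and $\rho_{\mathcal A}$ for its radius. A *$(1+\epsilon)$-approximation* to $\mathrm{MEB}(\mathcal A)$ is a ball that contains $\mathcal A$ and has radius at most $(1+\epsilon)\rho_{\mathcal A}$. An *$\epsilon$-core set* is a subset $\mathcal X\subseteq\mathcal A$ with $\rho_{\mathcal A}\le(1+\epsilon)\rho_{\mathcal X}$.

Core sets whose size depends only on $\epsilon$ were found by Bădoiu, Har-Peled, and Indyk [3], and the size was reduced to $O(1/\epsilon)$ in [2, 14]. Panigrahy [20] and Yıldırım [23] gave deterministic algorithms that take $O(mn/\epsilon)$ operations. Those of [23] are Frank–Wolfe methods and also return a core set of size $O(1/\epsilon)$; see [6] for a general treatment. Saha, Vishwanathan, and Zhang [22] reached $\tilde O(mn/\sqrt\epsilon)$ by smoothing (see also [1]). To our knowledge, this is still the best published deterministic bound that is nearly linear in the input size $mn$.

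Later improvements in running time use randomness. Clarkson, Hazan, and Woodruff [7] obtain $\tilde O(m/\epsilon^2+n/\epsilon)$ for normalized input. Allen-Zhu, Liao, and Yuan [1] obtain $\tilde O(mn+m\sqrt{n/\epsilon})$ by a random rotation followed by random coordinate steps. Carmon, Jambulapati, Jin, and Sidford [5] obtain $\tilde O(mn+n/\epsilon+mn^{2/3}\epsilon^{-1/3})$.

Recent deterministic work counts matrix–vector products for the closely related problem of separating points with margin $\mu$, where $\mu$ plays the role of $\sqrt\epsilon$. Karmarkar, O'Carroll, and Sidford [11] show that $\tilde O(\mu^{-2/3})$ products suffice, matching a lower bound of Kornowski and Shamir [13]. For that problem, deterministic methods built on full products therefore stop at the analogue of $mn/\epsilon^{1/3}$.

In this paper we go below these exponents without randomness. For every $\delta>0$, we compute a $(1+\epsilon)$-approximation and an $\epsilon$-core set of size at most $\lceil1/\epsilon\rceil+1$ in

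$$\tilde O\Big(\min\{n,1/\epsilon\}^{\delta}\big(mn+m\sqrt{n/\epsilon}\big)+\epsilon^{-C}\Big)\tag{1}$$

operations, where $C$ depends only on $\delta$. A deterministic algorithm must read all $mn$ coordinates. Hence (1) is optimal up to a factor $\tilde O(\epsilon^{-\delta})$ when $n\ge1/\epsilon$ and $mn\ge\epsilon^{-C}$.

Let $\omega\in(2,5/2)$ be such that $q\times q$ matrices can be multiplied in $O(q^\omega)$ operations. We also obtain, for all $m$, $n$, and $\epsilon$, the bound

$$\tilde O\Big(\frac{mn}{\sqrt\epsilon\;b^{5/2-\omega}}\Big),\qquad b:=\min\big\{1/\epsilon,\ \min\{m,n\}^{1/(4-\omega)}\big\}.\tag{2}$$

One may take $\omega=2.372$ [8], or any $\omega>9/4$ according to the preprint [19]. In the latter case (2) is about $mn/\epsilon^{1/4}$ once $m,n\ge\epsilon^{-7/4}$.

These results improve the deterministic state of the art. They do not improve on the randomized bounds: (1) matches [1] up to its first factor and its additive term.

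The method minimizes a barrier function by steps that change few coordinates, so all $m$ slacks can be updated exactly at low cost. The coordinates are chosen from a quadratic upper model of the barrier. A point is reread only when its term in the model is out of date, and rereading it lowers the model by a definite amount. This bounds the total number of rereads.

The individual tools are known:

- lazy updating of slacks goes back to Karmarkar [12];
- termwise upper models appear in incremental majorization [18];
- coordinate steps were applied to this problem in [1];
- we choose the coordinates by the method of conditional expectations [21];
- we compress the Hessian in the manner of Liberty [15], with the merging scheme of [4];
- the outer loop is the accelerated proximal point method [10, 16].

Section 2 introduces the barrier and its model. Section 3 gives an algorithm that shrinks the optimality gap of a barrier problem by a constant factor. Section 4 uses it in a second algorithm and proves (1) and (2). Section 5 treats linear separation, and Section 6 concludes.

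### 1.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\log$ is the natural logarithm. The unit simplex in $\mathbb R^m$ is $\mathcal S$. Real arithmetic operations, comparisons, and square roots have unit cost. The notation $\tilde O$ hides constants and powers of $\log(m/\epsilon)$, both of which may depend on $\delta$.

Call a pair $(\delta,\chi)$, with $0<\delta\le1\le\chi$, *admissible* if a $q\times L$ by $L\times q$ product and a $q\times q$ by $q\times L$ product can each be computed in
$$O\big(q^{1+\delta}(L+q^\chi)\big)$$
operations. Cutting into square blocks shows that $(\omega-2,1)$ is admissible.

Lotti and Romani [17] proved that the exponent $\omega(1,1,\chi)$ of $q\times q$ by $q\times q^\chi$ multiplication satisfies $\inf_\chi(\omega(1,1,\chi)-\chi)=1$. This exponent is unchanged when the three dimensions are permuted. Cutting $L$ into pieces of length $q^\chi$ then shows that **for every $\delta\in(0,1]$ there is $\chi(\delta)\ge2$ such that $(\delta,\chi(\delta))$ is admissible**.

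## 2 Optimization Formulations

Assume that the points are not all equal. In $O(mn)$ operations we translate and scale them so that $a^1=0$ and $\max_i\|a^i\|=1$. Then $1/2\le\rho_{\mathcal A}\le1$. With $\beta_i:=\|a^i\|^2/2$, the number $\rho_{\mathcal A}^2/2$ is the optimal value of

$$(\mathcal P)\qquad\min_{x,t}\ \tfrac12\|x\|^2+t\quad\text{subject to}\quad t+(a^i)^Tx\ge\beta_i,\quad i=1,\dots,m.$$

For $u\in\mathcal S$ put $c(u):=\sum_iu_ia^i$ and

$$\Phi(u):=2\sum_iu_i\beta_i-\|c(u)\|^2,\qquad\Gamma(u):=\|c(u)\|^2+2\max_i\big(\beta_i-(a^i)^Tc(u)\big).$$

Thus $\Phi(u)=\min_x\sum_iu_i\|a^i-x\|^2$ is the usual dual objective, and $\Gamma(u)=\max_i\|a^i-c(u)\|^2$. In particular, $\Phi(u)\le\rho_{\mathcal A}^2\le\Gamma(u)$. Our goal is to find $u\in\mathcal S$ with

$$\Gamma(u)-\Phi(u)\le\epsilon/8.\tag{3}$$

The computation of $u$ will use only that $\|a^i\|\le1$ and $0\le\beta_i\le1/2$.

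Set

$$\sigma_*:=\frac{\epsilon}{48},\qquad p:=100+2\Big\lceil\log_2\frac m{\sigma_*}\Big\rceil,\qquad\psi(s):=\frac1m\Big(\frac{s^{-p}}p-\log s\Big)\quad(s>0).$$

Then $16mp^5\le2^p$, and

$$-\psi'(s)=\frac{s^{-p-1}+s^{-1}}m,\qquad\psi''(s)=\frac{(p+1)s^{-p-2}+s^{-2}}m.$$

The power term will keep the slacks away from zero. The logarithm gives $s^2\psi''(s)\ge1/m$ for every slack, however large, and this will pay for rereading points.

Write $w=(x,t)$ and $g^i:=(a^i,1)$, so that $\|g^i\|^2\le2$. Consider parameters $\sigma\ge\sigma_*$, $\nu\ge1$, and $\bar x$ with

$$\lambda:=\nu\sigma\le1,\qquad\|\bar x\|\le3.$$

On the set where all slacks $s_i(w):=((g^i)^Tw-\beta_i)/\sigma$ are positive, define

$$F(w):=\frac\nu2\|x-\bar x\|^2+t+\sigma\sum_i\psi(s_i(w)).\tag{4}$$

This function is strictly convex and tends to infinity both at the boundary of its domain and as $\|w\|\to\infty$. Let $w^*=(x^*,t^*)$ be its minimizer, and put
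$$\operatorname{gap}(w):=(F(w)-F(w^*))/\sigma.$$
With $s_i^*:=s_i(w^*)$ and $u_i^*:=-\psi'(s_i^*)$, we have

$$u^*\in\mathcal S,\qquad\nu(x^*-\bar x)=c(u^*),\qquad S:=\sum_iu_i^*s_i^*\le2.\tag{5}$$

The first two relations say that $\nabla F(w^*)=0$. The third follows from $s^{-p}\le s^{-p-1}+s^{-1}$, which gives $S\le1+\sum_iu_i^*$.

**Lemma 2.1** *If $\operatorname{gap}(w)\le\Delta\le8p$, then*

$$\min_is_i(w)\ge\tfrac12,\qquad\sum_i\psi''(s_i(w))\le41p^3,\qquad\|w-w^*\|\le\sigma p\sqrt{\Delta/\lambda}.$$

*Proof.* Write $s_i=s_i(w)$. Increasing $t$ by $\sigma$ lowers $F$ by at most $\sigma\Delta$, so $\sum_i(\psi(s_i)-\psi(s_i+1))\le1+\Delta$. The $i$th term is at least $(s_i^{-p}-1)/(mp)$. Hence
$$\frac1m\sum_is_i^{-p}\le1+p(1+\Delta)\le10p^2.$$
It follows that $s_i^{-p}\le10p^2m\le2^p$, so $s_i\ge1/2$. Consequently $\sum_i\psi''(s_i)\le4(10p^2(p+1)+1)\le41p^3$.

Now let $(\xi,\xi_0):=(w-w^*)/\sigma$. Since $\nabla F(w^*)=0$,

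$$\operatorname{gap}(w)=\frac\lambda2\|\xi\|^2+\sum_iB_i,\qquad B_i:=\int_{s_i^*}^{s_i}\big(u_i^*+\psi'(s)\big)\,ds.$$

The function $-s\psi'(s)$ is decreasing. Therefore $B_i\ge u_i^*s_i^*\,\Omega(s_i/s_i^*-1)$, where
$$\Omega(z):=z-\log(1+z)\ge\frac{z^2}{2(1+|z|)}.$$
Put $D:=\sum_iu_i^*(s_i-s_i^*)=c(u^*)^T\xi+\xi_0$. Jensen's inequality and (5) give

$$\Delta\ge S\,\Omega(D/S)\ge\frac{D^2}{2(2+|D|)}.$$

Thus $D^2\le4\Delta+2\Delta|D|$, and so $D^2\le8\Delta+4\Delta^2$. We also have $\lambda\|\xi\|^2\le2\Delta$ and $|\xi_0|\le|D|+\|\xi\|$. Hence

$$\lambda(\|\xi\|^2+\xi_0^2)\le3\lambda\|\xi\|^2+2D^2\le(22+64p)\Delta\le p^2\Delta.\qquad\square$$

For an *anchor* $\alpha>0$, define the quadratic model

$$\Psi_\alpha(s):=\psi(\alpha)+\psi'(\alpha)(s-\alpha)+\psi''(\alpha)(s-\alpha)^2.$$

Its last term is twice the Taylor term.

**Lemma 2.2** *(a) If $|s-\alpha|\le3\alpha/p^2$, then*
$$0.96\le\frac{\psi''(s)}{\psi''(\alpha)}\le1.04,\qquad\Psi_\alpha(s)-\psi(s)\ge\tfrac13\psi''(\alpha)(s-\alpha)^2.$$

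*(b) If $|s-\alpha|\le\alpha/p^2$, then for every $s'>0$,*
$$\psi(s)-\psi(s')\le\Psi_\alpha'(s)(s-s')+3\big(\Psi_\alpha(s)-\psi(s)\big).$$

*Proof.* The ratio in (a) lies between the two numbers $(1\pm3/p^2)^{-p-2}$, and $p\ge100$. The second inequality in (a) follows from Taylor's theorem.

For (b), note that $\Psi'_\alpha(s)=\psi'(\alpha)+2\psi''(\alpha)(s-\alpha)$. By (a) and the intermediate value theorem, this equals $\psi'(\tilde s)$ for some $\tilde s=\alpha+\theta(s-\alpha)$ with $1.9\le\theta\le2.1$. Convexity and Taylor's theorem give

$$\psi(s')\ge\psi(\tilde s)+\psi'(\tilde s)(s'-\tilde s),$$
$$\psi(s)\le\psi(\tilde s)+\psi'(\tilde s)(s-\tilde s)+0.52\cdot1.21\,\psi''(\alpha)(s-\alpha)^2.$$

Subtract the first inequality from the second and apply (a). $\square$

## 3 The First Algorithm

The first algorithm receives a point $w^0$ and a bound $\Delta$ on its gap. It returns a point whose gap is at most $0.8\Delta$.

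It works with a displacement $h\in\mathbb R^{n+1}$. Put
$$Q(h):=\operatorname{gap}(w^0+\sigma h),\qquad s_i:=s_i(w^0)+(g^i)^Th.$$
Then $Q$ is a convex quadratic plus $\sum_i\psi(s_i)$, and it vanishes at $h^*:=(w^*-w^0)/\sigma$.

Each point has an anchor $\alpha_i$. Replacing $\psi(s_i)$ by $\Psi_{\alpha_i}(s_i)$ turns $Q$ into

$$\hat Q(h)=\text{const}+\ell^Th+h^T\Big(H+\frac\lambda2I_x\Big)h,\qquad H:=\sum_i\psi''(\alpha_i)\,g^i(g^i)^T,$$

where $I_x:=\operatorname{diag}(1,\dots,1,0)$. The constant is never needed. Changing $\alpha_i$ changes $\ell$ by a known multiple of $g^i$ and $H$ by a known multiple of $g^i(g^i)^T$.

The algorithm stores $\ell$ exactly. In place of $H$ it stores a matrix $\tilde H$. In the *exact version*, $\tilde H=H$. In the *compressed version*, $\tilde H$ is maintained by Lemma 3.2 with the parameter $r$ below. We write
$$\tilde Q(h):=\hat Q(h)+h^T(\tilde H-H)h.$$

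---

**Algorithm 3.1** Reducing the gap of (4).

**Require:** $w^0$ and $\Delta\in(0,4p]$ with $\operatorname{gap}(w^0)\le\Delta$.

1. $\gamma\leftarrow\sqrt{\lambda\Delta}/p^2$, $\ \eta\leftarrow\gamma/(8p^4)$, $\ r\leftarrow\lceil p^{10}/\lambda\rceil$, $\ h\leftarrow0$.
2. Set $s_i\leftarrow s_i(w^0)$ and $\alpha_i\leftarrow s_i$ for all $i$. Form $\ell$, and build $\tilde H$ from the $m$ terms of $H$.
3. $W\leftarrow\tilde H+(\lambda/2)I_x$, $\ d\leftarrow\ell+2Wh$.
4. If $\|d\|\le\gamma$, **output** $w^0+\sigma h$ and stop.
5. $v\leftarrow d/\|d\|$, $\ N\leftarrow W+2\lambda I+8vv^T$. Compute $z$ from $N$ and $v$ by Lemma 3.1.
6. (*Move.*) $h\leftarrow h-\eta z$, and $s_i\leftarrow s_i-\eta(g^i)^Tz$ for all $i$.
7. (*Refresh.*) For each $i$ with $|s_i-\alpha_i|>\alpha_i/p^2$, set $\alpha_i\leftarrow s_i$ and update $\ell$ and $\tilde H$.
8. Go to Step 3.

---

The vector $d$ is the gradient of $\tilde Q$, and $z$ is a sparse substitute for its direction $v$. The matrices $W$ and $N$ are kept in factored form.

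We do not require $(g^i)^Tz$ to be close to $(g^i)^Tv$ for every $i$, which would take a pass over the data to check. The iterate actually moves along $z$, so its slacks are always exact. A point that is pushed too far is noticed in Step 7.

### 3.1 Analysis of the First Algorithm

We begin with the two subroutines.

**Lemma 3.1** *Let $N$ be a positive definite matrix of order $n+1$, given as a diagonal matrix plus $Y^TZ$, where $Y$ and $Z$ have $q$ rows. Given a unit vector $v$, one can compute in $O(qn)$ operations a vector $z$ that has at most $2\operatorname{tr}N$ nonzero entries and satisfies $(z-v)^TN(z-v)\le2$.*

*Proof.* Let $\pi_j:=\min\{1,N_{jj}\}$. Start from $z=v$ and process the coordinates in order. Set $z_j$ to $0$ or to $v_j/\pi_j$, whichever gives the smaller value of

$$(z-v)^TN(z-v)+\frac{\text{number of nonzero processed entries}}{\operatorname{tr}N}.$$

Suppose that $v_j/\pi_j$ were chosen with probability $\pi_j$, and $0$ otherwise. Then $z_j-v_j$ would have mean zero, so the expected increase would be at most

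$$N_{jj}v_j^2\Big(\frac1{\pi_j}-1\Big)+\frac{\pi_j}{\operatorname{tr}N}\le v_j^2+\frac{N_{jj}}{\operatorname{tr}N}.$$

The better choice does at least as well. The final value is therefore at most $2$, which gives both claims. If $Z(z-v)$ is maintained, each coordinate costs $O(q)$ operations. $\square$

The *mass* of a sequence of updates $H\leftarrow H+\zeta gg^T$ is the sum of the numbers $|\zeta|\,\|g\|^2$.

**Lemma 3.2** *Let $(\delta,\chi)$ be admissible, let $r$ be a positive integer, and put $q:=2pr$. Suppose that $H$ starts at zero and receives at most $2^p$ updates. One can maintain a symmetric matrix $\tilde H=Y^TZ$, where $Y$ and $Z$ have $O(pq)$ rows, with the following properties.*

- *Each update is applied exactly to $\tilde H$.*
- *All other changes of $\tilde H$, called compressions, have spectral norms that sum to at most $1/r$ times the mass received so far.*
- *The amortized cost of an update is $O(q^\delta(n+q^\chi)+q^2\log^2q)$.*

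*Proof.* Treat positive and negative updates separately. For each sign, store the rows $\sqrt{|\zeta|}\,g^T$, so that $\tilde H=B_+^TB_+-B_-^TB_-$. Every $q$ new rows form a block of level $0$. Whenever two blocks have the same level, stack them into a matrix $B$ and replace them by one block of the next level, as follows.

Compute $G=BB^T$. Find an orthogonal $U$ such that the off-diagonal part of $U^TGU$ has Frobenius norm at most $\operatorname{tr}G/q$. Each rotation of the classical Jacobi method multiplies the square of this norm by at most $1-\binom{2q}2^{-1}$ [9]. Thus $O(q^2\log q)$ rotations suffice, and each costs $O(q\log q)$ operations if the entries are kept in a heap.

Keep the $q$ longest rows of $U^TB$, and let $B_2$ consist of the other $q$ rows. Each row of $B_2$ has squared norm at most $\operatorname{tr}G/q$. So the change of $\tilde H$ has norm
$$\|B_2^TB_2\|=\|B_2B_2^T\|\le2\operatorname{tr}G/q.$$

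A merge does not increase the total squared norm of the rows. Hence the traces $\operatorname{tr}G$ at any one level sum to at most the mass. Merges occur at no more than $p$ levels, so the total error is at most $2p/q=1/r$ times the mass.

There is at most one merge per $q$ updates, and it costs $O(q^{1+\delta}(n+q^\chi)+q^3\log^2q)$ operations. $\square$

The next lemma bounds the number of moves and the number of refreshes with one potential.

**Lemma 3.3** *Algorithm 3.1 makes at most $33p^8/\lambda$ moves and at most $15mp^5$ refreshes. Every vector $z$ has $O(p^4+\lambda n)$ nonzero entries. The output has gap at most $0.8\Delta$.*

*Proof.* Put $R:=3p\sqrt{\Delta/\lambda}$ and $\vartheta:=\lambda/p^4$. Then

$$\vartheta R^2\le0.001\Delta,\qquad\gamma R\le0.03\Delta.\tag{6}$$

Let $\Pi$ be the total decrease of $\tilde Q$ in the moves so far, plus the total decrease of $\hat Q$ in the refreshes so far. We show by induction that the following hold whenever Step 3 is reached:

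- (i) $\alpha_i\ge1/2$ and $|s_i-\alpha_i|\le\alpha_i/p^2$ for all $i$;
- (ii) $\Pi\ge0$ and $\hat Q(h)+\Pi\le1.002\Delta$;
- (iii) $H$ has received at most $16mp^5$ updates, of mass at most $p^6$.

Initially these follow from Lemma 2.1. Assume that they have held so far.

*Consequences of the invariants.* Lemma 2.2(a) gives $Q(h)\le\hat Q(h)\le2\Delta$. Applying Lemma 2.1 to $w^0$ and to $w^0+\sigma h$, we get

$$\|h-h^*\|\le R,\qquad\|h\|\le2.5p\sqrt{\Delta/\lambda},\qquad\operatorname{tr}H\le\frac{2\cdot41p^3}{0.96}\le86p^3.\tag{7}$$

By (iii) and Lemma 3.2, the norms of the compressions so far sum to at most $p^6/r\le\vartheta$. In particular, $\|\tilde H-H\|\le\vartheta\le\lambda$. Therefore

$$0\preceq W+\lambda I\preceq(p^4-2)I,\qquad\operatorname{tr}N=O(p^4+\lambda n).$$

*The move.* The matrix $N$ is the sum of the positive semidefinite matrices $W+\lambda I$, $\lambda I$, and $8vv^T$. Lemma 3.1 gives the claimed sparsity of $z$, and it bounds each of the three quadratic forms at $z-v$ by $2$. Hence

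$$v^Tz\ge\tfrac12,\qquad\|z\|\le3/\sqrt\lambda,\qquad z^TWz\le2\cdot2+2(p^4-2)=2p^4.$$

Since $\|d\|>\gamma$, the move decreases $\tilde Q$ by

$$\eta\,d^Tz-\eta^2z^TWz\ge\frac{\eta\gamma}2-2p^4\eta^2=\frac{\lambda\Delta}{32p^8}.\tag{8}$$

The length of the move is at most $\sqrt\Delta/p^6$. By (7), the new $h$ satisfies $\|h\|\le R$. Each slack changes by at most $1/(2p^2)\le\alpha_i/p^2$. Thus $|s_i-\alpha_i|\le2\alpha_i/p^2$, and Lemma 2.2(a) still applies.

The value $\tilde Q(h)$ starts at $Q(0)\le\Delta$. A refresh changes it by the same amount as $\hat Q(h)$, because the update leaves $\tilde H-H$ unchanged. All compressions so far have changed it by at most $\vartheta R^2$ in total. Moreover, $|\tilde Q(h)-\hat Q(h)|\le\vartheta R^2$. Just after the move, therefore,
$$\hat Q(h)+\Pi\le\Delta+2\vartheta R^2\le1.002\Delta.$$

*The refreshes.* These leave $\hat Q(h)+\Pi$ unchanged. By Lemma 2.2(a), refreshing a point with old anchor $\alpha_i$ decreases $\hat Q(h)$ by

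$$\Psi_{\alpha_i}(s_i)-\psi(s_i)\ge\frac{\alpha_i^2\psi''(\alpha_i)}{3p^4}\ge\max\Big\{\frac1{3mp^4},\ \frac{\psi''(\alpha_i)}{12p^4}\Big\}.\tag{9}$$

So (ii) persists. Since $Q(h)\le2\Delta$, the new anchors are at least $1/2$ by Lemma 2.1, and (i) persists.

After the refreshes, $\hat Q(h)\ge Q(h)\ge0$, so $\Pi\le1.002\Delta\le5p$. By (9), there have been at most $15mp^5$ refreshes. By Lemma 2.2(a), each has mass at most $0.08\,\psi''(\alpha_i)$, which is at most $p^4$ times the decrease (9). Including the $m$ initial terms, the total mass is at most $82p^3+5p^5\le p^6$. This proves (iii) and completes the induction.

The bound on the number of moves follows from (8) and $\Pi\le1.002\Delta$.

*The output.* At termination, $\|\nabla\hat Q(h)\|\le\gamma+2\vartheta R$. Sum Lemma 2.2(b) over $i$ with $s'=s_i^*$, and use the convexity of the quadratic part of $Q$. This gives

$$Q(h)=Q(h)-Q(h^*)\le\nabla\hat Q(h)^T(h-h^*)+3\big(\hat Q(h)-Q(h)\big).$$

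By (6), (7), and (ii), $4Q(h)\le0.032\Delta+3.006\Delta$. $\square$

**Theorem 3.1** *Let $(\delta,\chi)$ be admissible, and suppose that $1\le b\le n$ and $\lambda\ge1/(48b)$. Algorithm 3.1 returns a point with gap at most $0.8\Delta$. The number of operations is*

$$\tilde O\big(mb^\delta(n+b^\chi)+(m+n)b^2\big)\quad\text{in the compressed version},\tag{10}$$
$$\tilde O\big(mn^{1+\delta}+bn^{\chi+2}\big)\quad\text{in the exact version}.\tag{11}$$

*Proof.* By Lemma 3.3, there are $\tilde O(1/\lambda)$ moves, and each updates and tests the slacks in $\tilde O(m(1+\lambda n))$ operations. The total is $\tilde O(m/\lambda+mn)=\tilde O(mn)$. Forming and updating $\ell$ also takes $\tilde O(mn)$ operations.

In the compressed version, $q=\tilde O(b)$. The $\tilde O(m)$ updates cost $\tilde O(mb^\delta(n+b^\chi)+mb^2)$ by Lemma 3.2. Steps 3 and 5 cost $\tilde O(bn)$ in each of $\tilde O(b)$ iterations.

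In the exact version, we store $H$ as a square array and take $Y=I$, $Z=H$. The $j$ updates of one execution of Step 2 or Step 7 form a single $(n+1)\times j$ by $j\times(n+1)$ product, which costs $O(n^{1+\delta}(j+n^\chi))$. Steps 3 and 5 cost $O(n^2)$. Summing over the $\tilde O(b)$ iterations gives (11). $\square$

## 4 The Second Algorithm

Let $F^\circ$ be the function (4) with $\sigma=\sigma_*$, $\nu=1$, and $\bar x=0$. The second algorithm minimizes $F^\circ$ and reads off a dual solution. A proximal term raises $\lambda$ to about $1/b$, where $b$ is a parameter.

---

**Algorithm 4.1** Computing a vector $u$ that satisfies (3).

**Require:** $\mathcal A$, $\epsilon\in(0,1)$, and $b$ with $1\le b\le\min\{n,1/\epsilon\}$.

1. $\kappa\leftarrow\lceil1/(b\epsilon)\rceil$, $\ \nu\leftarrow\kappa+1$, $\ J\leftarrow\lceil4\sqrt\kappa\rceil$.
2. $\tau_0\leftarrow\sigma_*^4/p^6$, $\ \tau\leftarrow\tau_0/(4\nu J^3)$, $\ x^0\leftarrow0$.
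3. Repeat the following *epoch* $\lceil\log_2(1/\tau_0)\rceil$ times.
   - Set $v^0\leftarrow x^0$.
   - For $j=0,\dots,J-1$:
     - $\theta_j\leftarrow2/(j+2)$, $\ y^j\leftarrow(1-\theta_j)x^j+\theta_jv^j$;
     - using Lemma 4.1, find $w^{j+1}=(x^{j+1},t^{j+1})$ that minimizes $F^\circ(w)+\frac\kappa2\|x-y^j\|^2$ up to an additive error $\tau$;
     - $v^{j+1}\leftarrow x^j+(x^{j+1}-x^j)/\theta_j$.
   - Set $x^0\leftarrow x^J$.
4. **Output** the vector $u\in\mathcal S$ with $u_i$ proportional to $-\psi'(s_i(w^J))$.

---

Up to a constant, each subproblem is (4) with $\sigma=\sigma_*$, $\nu=\kappa+1$, and $\bar x=\kappa y^j/\nu$. Note that $1/(48b)\le\nu\sigma_*\le1$.

### 4.1 Analysis of the Second Algorithm

We first solve the subproblems by repeatedly halving $\sigma$.

**Lemma 4.1** *Let $1\le\nu\le1/\sigma_*$, $\|\bar x\|\le3$, and $0<\tau<\sigma_*$. The function (4) with $\sigma=\sigma_*$ can be minimized up to an additive error $\tau$ by $O(p\log p+\log(1/\tau))$ calls to Algorithm 3.1, all with $\lambda\ge\nu\sigma_*$, and $O(pmn)$ further operations.*

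*Proof.* Write $F_\sigma$ for (4) and $F_\sigma^*$ for its minimum. Define
$$f(x):=\frac\nu2\|x-\bar x\|^2+\max_i\big(\beta_i-(a^i)^Tx\big),\qquad f^*:=\min f.$$
Let $w_\sigma(x)$ be the point $(x,t)$ whose smallest slack is $1$. Then
$$F_\sigma(w_\sigma(x))\le f(x)+2\sigma.$$

Conversely, let $(x,t)$ have gap at most $1$. By (5) and strong convexity in $x$, we have $\|x\|\le4+\sqrt2\le6$. Its slacks therefore differ by at most $13/\sigma$. If $s$ is the smallest, then
$$F_\sigma(x,t)\ge f(x)+\sigma\big(s-\log(s+13/\sigma)\big)\ge f(x)-\sigma\log(1+13/\sigma)\ge f(x)-p\sigma.$$

Hence $f^*-p\sigma\le F^*_\sigma\le f^*+2\sigma$. Two implications follow.

- If $(x,t)$ has gap at most $1$ for $F_{2\sigma}$, then $f(x)\le f^*+(2p+6)\sigma$.
- If $f(x)\le f^*+(2p+6)\sigma$, then $w_\sigma(x)$ has gap at most $3p+8\le4p$ for $F_\sigma$.

Start with $x=\bar x$ and the largest $\sigma$ of the form $2^j\sigma_*$ that does not exceed $1/\nu$. The maximum in $f$ is $1$-Lipschitz, so $f(\bar x)\le f^*+1/(2\nu)\le f^*+\sigma$.

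At each value of $\sigma$, start from $w_\sigma(x)$ and reduce the gap bound from $4p$ to $1$ by $O(\log p)$ calls. Then halve $\sigma$. There are $O(p)$ such stages. At $\sigma=\sigma_*$, continue the calls until the gap bound is at most $\tau/\sigma_*$. $\square$

**Lemma 4.2** *Algorithm 4.1 makes $\tilde O(1/\sqrt{b\epsilon})$ calls to Algorithm 3.1, and its output satisfies (3).*

*Proof.* In this proof $w^*$ minimizes $F^\circ$, and $E_j:=F^\circ(w^j)-F^\circ(w^*)$ for $j\ge1$.

Let $\hat x$ be the $x$-part of the exact solution of subproblem $j$. The subproblem is $\nu$-strongly convex in $x$. Hence $\frac\nu2\|x^{j+1}-\hat x\|^2\le\tau$, and for every $w=(x,t)$ in the domain,
$$F^\circ(w^{j+1})\le F^\circ(w)+\frac\kappa2\|x-y^j\|^2-\frac\nu2\|x-\hat x\|^2+\tau.$$
Since $\|x-x^{j+1}\|^2\le(1+1/\kappa)\|x-\hat x\|^2+(1+\kappa)\|\hat x-x^{j+1}\|^2$, we obtain
$$F^\circ(w^{j+1})\le F^\circ(w)+\frac\kappa2\big(\|x-y^j\|^2-\|x-x^{j+1}\|^2\big)+\nu\tau.$$

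Take $w=(1-\theta_j)w^j+\theta_jw^*$, which is $w^*$ when $j=0$. Then $x-y^j=\theta_j(x^*-v^j)$ and $x-x^{j+1}=\theta_j(x^*-v^{j+1})$. By convexity,
$$\frac{E_{j+1}}{\theta_j^2}+\frac\kappa2\|v^{j+1}-x^*\|^2\le\frac{1-\theta_j}{\theta_j^2}E_j+\frac\kappa2\|v^j-x^*\|^2+\frac{\nu\tau}{\theta_j^2},$$
where the first term on the right is absent for $j=0$. Since $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$, these inequalities telescope. For $1\le j\le J$,

$$\frac{(j+1)^2}4E_j+\frac\kappa2\|v^j-x^*\|^2\le\frac\kappa2\|x^0-x^*\|^2+\frac{j(j+1)^2}4\nu\tau.\tag{12}$$

Suppose that $\|x^0-x^*\|\le1$, which holds in the first epoch by (5). Then (12) gives $\|v^j-x^*\|^2\le2$. Each $y^j$ is a convex combination of $v^0,\dots,v^j$, so $\|y^j\|\le3$. Inductively, Lemma 4.1 applies to every subproblem of the epoch.

For $j=J$, inequality (12) gives
$$\tfrac12\|x^J-x^*\|^2\le E_J\le\tfrac18\|x^0-x^*\|^2+\tfrac14\tau_0.$$
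Thus $\|x^0-x^*\|\le1$ holds in every epoch, and after $k$ epochs $\|x^0-x^*\|^2\le4^{-k}+\frac23\tau_0$. The last epoch therefore ends with $E_J\le\tau_0$. The number of subproblems is $\tilde O(\sqrt\kappa)$, so Lemma 4.1 gives the bound on the number of calls.

It remains to prove (3). Lemma 2.1 for $F^\circ$, with $\lambda=\sigma_*$ and $\Delta=\tau_0/\sigma_*$, yields $\|w^J-w^*\|\le\sigma_*^2/p^2$. Since $s_i^*\ge1/2$, each slack $s_i(w^J)$ is within a factor $1\pm3\sigma_*/p^2$ of $s_i^*$. Each number $-\psi'(s_i(w^J))$ is then within a factor $1\pm\sigma_*/30$ of $u_i^*$. After normalization, $\|u-u^*\|_1\le\sigma_*/10$.

We have $x^*=c(u^*)$, and the slacks at $w^*$ are positive. So (5) gives
$$\Gamma(u^*)-\Phi(u^*)\le2\Big(\|x^*\|^2+t^*-\sum_iu_i^*\beta_i\Big)=2\sigma_*S\le4\sigma_*.$$
The function $\Gamma-\Phi$ is $7$-Lipschitz on $\mathcal S$ in the $\ell_1$ norm. Hence $\Gamma(u)-\Phi(u)\le5\sigma_*\le\epsilon/8$. $\square$

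We can now prove the main result.

**Theorem 4.1** *For every $\delta\in(0,1)$ there are a constant $C$ and a deterministic algorithm that, given $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$ and $\epsilon\in(0,1)$, computes a $(1+\epsilon)$-approximation to $\mathrm{MEB}(\mathcal A)$ in*
$$\tilde O\Big(\min\{n,1/\epsilon\}^{\delta}\big(mn+m\sqrt{n/\epsilon}\big)+\epsilon^{-C}\Big)$$
*operations. Such an approximation can also be computed deterministically within the bound (2). Both algorithms also produce a vector $u\in\mathcal S$ that satisfies (3).*

*Proof.* If $u$ satisfies (3), then $\rho_{\mathcal A}^2\ge1/4$ implies

$$(1-\epsilon/2)\rho_{\mathcal A}^2\le\Phi(u)\le\Gamma(u)\le(1+\epsilon/2)\rho_{\mathcal A}^2.\tag{13}$$

The ball with center $c(u)$ and radius $\sqrt{\Gamma(u)}$ is then a $(1+\epsilon)$-approximation. By Lemma 4.2, finding $u$ costs $\tilde O(1/\sqrt{b\epsilon})$ times (10) or (11).

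For (2), use the value of $b$ given there and the compressed version with the pair $(\omega-2,1)$. Since $b^{4-\omega}\le\min\{m,n\}$, the bound (10) is $\tilde O(mnb^{\omega-2})$, and (2) follows.

For (1), take $b:=\min\{n,1/\epsilon\}$, so that $mn/\sqrt{b\epsilon}\le mn+m\sqrt{n/\epsilon}$. Let $\chi:=\chi(\delta)\ge2$. There are three cases.

*Case 1: $n<\epsilon^{-\chi}$.* Use the exact version with the pair $(\delta/\chi,\chi(\delta/\chi))$. We have $n^{\delta/\chi}\le b^\delta$, and the second term of (11) is at most a fixed power of $1/\epsilon$. This gives (1).

*Case 2: $n\ge\epsilon^{-\chi}$ and $m\ge\epsilon^{-2}$.* Here $b=1/\epsilon$. Use the compressed version with the pair $(\delta,\chi)$. Since $b^\chi\le n$ and $b^2\le\min\{m,n\}$, the bound (10) is $\tilde O(mnb^\delta)$.

*Case 3: $n\ge\epsilon^{-\chi}$ and $m<\epsilon^{-2}$.* Compute the Gram matrix of the points in
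$$O\big(m^{1+\delta/2}(n+m^{\chi(\delta/2)})\big)=O\big(mnb^\delta+\epsilon^{-O(1)}\big)$$
operations. A Cholesky factorization gives $m$ points of $\mathbb R^m$ with the same Gram matrix, and hence with the same functions $\Phi$ and $\Gamma$. Case 1 applies to these points and costs $\epsilon^{-O(1)}$ operations. $\square$

The vector $u$ has full support. We extract a core set from it by derandomizing a stratified form of Maurey's sampling argument (cf. [6]).

**Theorem 4.2** *Within either bound of Theorem 4.1, one can deterministically compute an $\epsilon$-core set of $\mathcal A$ with at most $\lceil1/\epsilon\rceil+1$ points.*

*Proof.* Let $k:=\lceil1/\epsilon\rceil+1$. If $k\ge m$, return $\mathcal A$. Otherwise, cut the weights of $u$, in order, into $k$ pieces of equal total weight. This writes $u=\frac1k\sum_{l=1}^ku^l$, where the vectors $u^l\in\mathcal S$ have at most $m+k$ nonzero entries altogether.

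For $l=1,\dots,k$, replace $u^l$ in this average by a unit vector $e^i$ with $u_i^l>0$. Choose $i$ to maximize $\Phi$ at the resulting average. Each candidate is evaluated in $O(n)$ operations, so the total cost is $O(mn)$.

Suppose that $i$ were drawn from $u^l$. The linear part of $\Phi$ would keep its expected value. The expected value of $\|c(\cdot)\|^2$ would grow by
$$\frac1{k^2}\sum_iu_i^l\|a^i-c(u^l)\|^2=\frac{\Phi(u^l)}{k^2}.$$
So the best choice decreases $\Phi$ by at most this amount. By concavity, $\sum_l\Phi(u^l)\le k\Phi(u)$.

Let $\hat u$ be the final average, and let $\mathcal X$ be the set of at most $k$ points in its support. By (13),
$$\rho_{\mathcal X}^2\ge\Phi(\hat u)\ge\Big(1-\frac1k\Big)\Phi(u)\ge\frac{1-\epsilon/2}{1+\epsilon}\rho_{\mathcal A}^2\ge\frac{\rho_{\mathcal A}^2}{(1+\epsilon)^2}.\qquad\square$$

## 5 Extensions

The computation of a vector $u$ satisfying (3) works for arbitrary offsets $\beta_i\in[0,1/2]$. One consequence concerns linear separation.

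Suppose that $\|a^i\|\le1$ for all $i$ and that, for a given $\mu\in(0,1)$, some unit vector $x$ satisfies $(a^i)^Tx\ge\mu$ for all $i$. Take $\beta=0$ and $\epsilon=\mu^2$, and put $c:=c(u)$. Then $\|c\|\ge c^Tx\ge\mu$, and (3) reads
$$2\|c\|^2-2\min_i(a^i)^Tc\le\mu^2/8.$$
Therefore
$$\min_i\frac{(a^i)^Tc}{\|c\|}\ge\|c\|-\frac{\mu^2}{16\|c\|}\ge\frac{15}{16}\mu.$$

After renaming $\delta$ and $C$, a separator with margin $15\mu/16$ is found deterministically in
$$\tilde O\big(\mu^{-\delta}(mn+m\sqrt n/\mu)+\mu^{-C}\big)$$
operations. On large dense instances with $n\ge\mu^{-2}$, this is polynomially less in $1/\mu$ than the cost of the $\mu^{-2/3}$ matrix–vector products of [11]. It does not conflict with the lower bound of [13], since Algorithm 3.1 accesses individual rows and columns and multiplies blocks of the input.

## 6 Concluding Remarks

We have shown that, on large instances of dimension at least $1/\epsilon$, randomization can save at most a factor $\tilde O(\epsilon^{-\delta})$ for the minimum enclosing ball problem, for every $\delta>0$. The core set guarantee of [23] is retained.

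The results are asymptotic. They rely on fast matrix multiplication, the logarithmic factors are large, and $C$ grows as $\delta$ decreases. We make no claim about practical performance or bit complexity.

Two questions remain. The factor $\epsilon^{-\delta}$ comes only from forming Gram matrices and Hessians, and we do not know whether it can be removed. We also do not know whether the term $m\sqrt{n/\epsilon}$, which dominates when $n<1/\epsilon$, can be lowered deterministically to the $mn^{2/3}\epsilon^{-1/3}$ of [5].
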